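# Screening by Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Picture a firm with $d$ departments and $k$ open positions, $k_i$ of them in department $i$. Each arriving candidate must be invited to an interview or dismissed on the spot, and the invited set should contain an optimal assignment. Cohen, Hassidim, Kaplan, Mansour and Moran studied this problem when a candidate's values are visible before her interview. We ask how many interviews are needed when only the interview reveals the values, and until then each department can merely compare candidates.

The answer is governed by the entropy $H$ of the proportions $k_i/k$. Unless the quotas are very small, $(1+o(1))kH$ interviews are necessary and sufficient as $H\to\infty$, with or without a training set. We also determine the sharp trade-off between the number of interviews and the approximation ratio. When all quotas equal one, training matters: for random arrival order and failure probability $1/k$, the answer is $\Theta(k\log k)$ with a training set and $\Theta(k\log k\log\log k)$ without one.

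Our algorithms run the simultaneous eating procedure of fair division past its usual stopping time.

## 1 Introduction

Firms interview candidates because a CV does not say what a candidate is worth. A department can often tell which of two applicants is stronger. It is much harder to say by how much, or to weigh this gap against a gap in another department. Yet such numbers determine the best assignment when departments compete for the same people.

In the screening problem of Cohen et al. [5], $n$ items arrive online and each is retained or discarded. The retained items should contain a maximum-value assignment of items to departments. The *thresholds-policies* of [5] act through comparisons within a department, but the final algorithms there also use a greedy filter that adds up values across departments. Without that filter, they retain $O(dk\log(n/k))$ items, or about $dk$ items given a training set. For $d=1$, a Ramsey argument in [5] shows that an untrained algorithm gains nothing from seeing the values. This suggests the following question for general $d$.

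> *How many items must be retained if the screening stage can only compare items within a department?*

We show that the right quantity is $k(1+H)$, where $H=\sum_i (k_i/k)\ln(k/k_i)$. For equal quotas this is $k(1+\ln d)$.

The algorithm treats each item as one unit of food and lets the departments eat down their rankings. Whatever the hidden values are, the uneaten part of the optimal solution decays exponentially. Slowing down the large departments early preserves this decay and makes the total consumption at most $k(1+H)$.

**Related work.** The closest work besides [5] is by Asinowski, Keszegh and Miltzow [3]. They show that, offline, at most $m(1+\ln m)$ houses appear in Pareto optimal matchings of $m$ agents, and their argument gives $k(1+\ln d)$ in our setting. Deciding whether a given house appears is NP-complete [3, 6]. Inserting their bound into the greedy analysis of [5] would give an inefficient online rule with $O(k\log (2d)\log(k/\delta))$ retained items and failure probability $\delta$.

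The best lower bound we know of on the number of such houses is $\frac m2\log_2 (4m)\approx0.72\,m\ln m$, due to Henze, Jaume and Keszegh [6]. Our first lower bound nests the permutation gadget of [3, Corollary 9] inside a recursion like that of [6], and closes this gap.

Simultaneous eating is due to Bogomolnaia and Moulin [4]. Scaling capacities with the elapsed time is familiar from online packing [10], and our deferred-decision arguments are in the spirit of the sampling lemma of [9]. Secretary problems have been studied with shortlists [1], where values are visible, and with ordinal information [7], where selections are final. Work on distortion in matching [2] supplements rankings with queries for individual values, whereas an interview reveals all the values of one item.

## 2 Model and Results

An item $c$ may have any subset of the properties $P_1,\dots,P_d$. If $c\in P_i$, it has a value $v_i(c)\in[0,1]$ for department $i$. Values within a department are distinct, and we write $c\succ_i c'$ if $c,c'\in P_i$ and $v_i(c)>v_i(c')$.

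The quotas $k_i$ are positive integers with sum $k$. A *solution* assigns at most $k_i$ items of $P_i$ to each department $i$, using no item twice. Unfilled positions correspond to the dummy items of [5]. Let $\mathsf{OPT}(S)$ be the maximum value of a solution within $S$.

**Problem definition.** A set $C$ of $n$ items arrives in uniformly random order, and the algorithm irrevocably retains a subset $S$. It is *order-based* if its decisions depend only on the properties of the items seen so far and on the relations $\succ_i$ among them. The values are revealed afterwards.

In the learning variant, a set $W$ of $2n$ items is randomly ordered. Its first half is a training set, also accessed through comparisons, and its second half is $C$. The i.i.d. model of [5] is a special case, by conditioning on the set of items drawn.

Define
$$\Phi=\sum_i k_i\Bigl(1+\ln\frac k{k_i}\Bigr)=k(1+H),\qquad \Phi_\epsilon=\sum_i k_i\Bigl(1+\ln\min\Bigl\{\frac1\epsilon,\frac k{k_i}\Bigr\}\Bigr).$$
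Then $k\le\Phi_\epsilon\le\Phi$, and $\Phi_\epsilon=\Phi$ for $0\le\epsilon\le 1/k$. Also $\Phi\ge d(1+\ln k)$, since $x(1+\ln(k/x))$ increases on $[1,k]$.

### 2.1 Results

#### 2.1.1 Screening without a training set

We start with the case in which all the rankings are given in advance.

**Theorem 1.** *Let $\epsilon\in(0,1)$. From the rankings of $C$ alone, the eating algorithm finds a set $S$ of at most $\Phi_\epsilon+d$ items such that $\mathsf{OPT}(S)\ge(1-\epsilon)\mathsf{OPT}(C)$ for all values consistent with the rankings. If $\epsilon<1/k$, then $S$ contains every optimal solution.*

The leading term survives online.

**Theorem 2.** *Let $\epsilon,\eta\in(0,1)$ and $L=\ln(64k/\epsilon^2)$. There is an order-based online algorithm, using no training set, with*
$$\mathbb E|S|\le(1+\eta)\Phi_\epsilon+O\bigl(\eta^{-1}dL\log(L/\eta)\bigr).$$
*It satisfies $\mathbb E[\mathsf{OPT}(S)]\ge(1-\epsilon)\mathsf{OPT}(C)$, and $S$ contains an optimal solution with probability at least $1-\epsilon k$.*

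To obtain failure probability $\delta$, take $\epsilon=\delta/k$.

*Remark.* For $d=1$ and fixed $\delta$, this gives $k+o(k)$ items, contrary to the bound $\Omega(k\log\min\{k/\delta,n/k\})$ stated in [5, Theorem 2]. The proof there takes the rank of the $m$-th item among the first $m$ to be uniform on $\{1,\dots,k\}$, given that the item is in the overall top $k$. This is correct for $k=1$ but not in general: when $k<m\ll n/k$, that rank is almost always $1$.

#### 2.1.2 Screening with a training set

A *thresholds-policy* [5] fixes $t_1,\dots,t_d$ and retains $c$ if, for some $i$, $c\in P_i$ and $v_i(c)\ge t_i$.

**Theorem 3.** *Let $\delta,\eta\in(0,1)$. An order-based algorithm learns from the training set a thresholds-policy that retains an optimal solution with probability at least $1-\delta$, with*
$$\mathbb E|S|\le(1+\eta)\Phi+O\bigl(\eta^{-1}d\log(2k/\delta)\bigr).$$

In particular, $O(\Phi+d\log(1/\delta))$ items suffice for all quotas.

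#### 2.1.3 Optimality

**Theorem 4.** *For every $\eta>0$ there is $c_\eta$ such that the following holds for all quotas and all $n\ge\Phi$. Consider an order-based algorithm for i.i.d. inputs. It may be offline and may have a training set of any size.*

1. *If for every distribution it retains an optimal solution with probability at least $1-\delta$, then for some distribution $\mathbb E|S|\ge(1-\delta-\eta)\Phi-c_\eta k$.*
2. *If for every distribution $\mathbb E[\mathsf{OPT}(S)]\ge(1-\epsilon)\mathbb E[\mathsf{OPT}(C)]$, then for some distribution $\mathbb E|S|\ge(1-\eta)\Phi_\epsilon-c_\eta k$.*

Take $\delta=1/k$, and suppose that $H\to\infty$ and $d\log k\log\log k=o(\Phi)$. Theorems 2 and 4 show that the optimal number of retained items is $(1+o(1))kH$, with or without training. For equal quotas, the second condition holds as soon as $k/d\gg\log\log d$.

Similarly, for large equal quotas, a $(1-\epsilon)$-approximation takes $(1+o(1))k\ln\min\{d,1/\epsilon\}$ items as this minimum grows.

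At the other extreme, the additive term of Theorem 2 is necessary.

**Theorem 5.** *Let $k_1=\dots=k_d=1$, let $\delta=1/k$, and let $n$ be sufficiently large in terms of $k$. Among order-based algorithms that retain an optimal solution with probability at least $1-\delta$, the best worst-case value of $\mathbb E|S|$ is $\Theta(k\log k\log\log k)$ without a training set and $\Theta(k\log k)$ with one.*

The lower bound without training is proved for random order. We do not know whether it holds for i.i.d. inputs.

## 3 The Eating Algorithm

Call a solution *closed* if, whenever it assigns $c$ to $i$, it also uses every $c'\succ_i c$. We identify a solution with its set of items $U$, and say that $i$ *holds* the items assigned to it. Every optimal solution is closed, since otherwise an exchange would improve it.

Closed solutions also control the approximation ratio.

**Lemma 6.** *For every $C$ and all values, there are closed solutions $U_\lambda$, $\lambda\in[0,1]$, with $\int_0^1|U_\lambda|\,d\lambda=\mathsf{OPT}(C)$ and $\mathsf{OPT}(S)\ge\int_0^1|U_\lambda\cap S|\,d\lambda$ for every $S\subseteq C$.*

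*Proof.* Fix an optimal solution, and give each filled position the value of its item as a weight. Call an item *acceptable* for a position if the department ranks it at least as high as the position's own item. Let $Y_\lambda$ be the set of positions of weight above $\lambda$.

Let $U_\lambda$ be a maximum-value matching of all of $Y_\lambda$ to acceptable items. It is closed by the same exchange argument, and $\int|U_\lambda|=\int|Y_\lambda|=\mathsf{OPT}(C)$.

The sets of positions that can be matched to acceptable items of $S$ form a transversal matroid, in which $\operatorname{rank}(Y_\lambda)\ge|U_\lambda\cap S|$. The matroid greedy algorithm finds an independent set of weight $\int\operatorname{rank}(Y_\lambda)\,d\lambda$. Matching it to acceptable items of $S$ gives at least this value. ∎

**The process.** Each item starts as one unit of food. At time $t$, department $i$ eats its best unfinished item of $P_i$ at speed $w_i(t)$, and is idle if there is none. An item is *reached* once some department arrives at it.

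A department leaves an item only when it is finished. Hence the number of reached items is at most $d$ plus the total amount eaten.

The offline algorithm uses the speeds
$$w_i(t)=\min\{k_i,\,ke^{-t}\}$$
and retains the items reached by time $\ln(1/\epsilon)$. Since $w_i\le k_i$ and $\int_0^\infty w_i=k_i(1+\ln(k/k_i))$, we have
$$\sum_i\int_0^{1+\ln(1/\epsilon)}w_i(t)\,dt\le\Phi_\epsilon. \tag{1}$$

*Proof of Theorem 1.* The size bound follows from (1). Fix a closed solution $U$, and let $R(t)$ be the food remaining in $U$. Let $I$ be the set of departments that hold an unfinished item at time $t$. By closedness each of them is eating from $U$, and $R(t)\le\sum_{i\in I}k_i$. Thus, for almost every $t$,
$$-R'(t)\ge\sum_{i\in I}\min\{k_i,ke^{-t}\}\ge\min\{R(t),ke^{-t}\}.$$
The function $R(t)-|U|e^{-t}$ therefore starts at zero and is nonincreasing wherever it is positive. So $R(t)\le|U|e^{-t}$.

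Unreached items are whole, which gives $|U\setminus S|\le\epsilon|U|$. Lemma 6 yields the approximation guarantee, and if $\epsilon<1/k$ then $U\subseteq S$. ∎

**The padded process.** For random samples we need some slack. Given $b,\Lambda>0$, put $T=1+\ln(1/\epsilon)$. Department $i$ eats at speed $bw_i(t)+1$ until time $T$, and then at speed $1$ for $\Lambda+1$ more time units. By (1), the number of reached items is at most
$$B=b\Phi_\epsilon+d(T+\Lambda+2). \tag{2}$$

**Lemma 7.** *In the padded process, let $F$ be a set of items, $R(t)$ the food remaining in $F$, and $I(t)$ the set of departments eating from $F$. Suppose that, for some $0\le u\le k$ and all $t$:*

- *(i) $R(0)\le bu+\Lambda$;*
- *(ii) $R(t)\le\sum_{i\in I(t)}(bk_i+1)+\Lambda$;*
- *(iii) $I(t)\ne\emptyset$ whenever $R(t)>0$.*

*Then at most $\max\{0,\,bu\epsilon/e-1\}$ food remains in $F$ at the end.*

*Proof.* For $t<T$, condition (ii) gives $-R'(t)\ge\min\{R(t)-\Lambda,\,bke^{-t}\}$. So $R(t)-\Lambda-bue^{-t}$ is nonincreasing wherever it is positive, and by (i) it is never positive. Hence $R(T)\le\Lambda+bu\epsilon/e$. After time $T$, condition (iii) shows that $R$ decreases at rate at least $1$ until it vanishes. ∎

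These decay estimates use only lower bounds on the speeds. We may therefore round the speeds up to rational step functions, at the cost of one more unit of food, and simulate either process in polynomial time.

## 4 The Oblivious Online Algorithm

The algorithm draws $n$ independent uniform numbers in $[0,1]$, sorts them, and uses them as time stamps for the arrivals. The items then have independent uniform arrival times. In particular, the set $C_s$ of items that arrive by time $s$ contains each item independently with probability $s$.

An item arriving at time $s$ is retained if it belongs to the following set $S_s\subseteq C_s$. Put $s_0=(\eta/L)^2$.

- If $s<\epsilon/8$, then $S_s=\emptyset$.
- If $\epsilon/8\le s<s_0$, hold a *draft* on $C_s$ with $J=\lceil 2L/\ln(1/s)\rceil$ rounds. In every round, each department $i$ in turn picks its $\lceil\sqrt s\,k_i\rceil$ best unpicked items, or all of them if fewer remain. Let $S_s$ be the set of picked items.
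- Otherwise, $S_s$ is the set reached by the padded process on $C_s$, with $b=(1+\eta)s$ and $\Lambda=L/\eta$.

**Deferred decisions.** To analyze $S_s$, we let each department scan its ranking of the whole of $C$ from the top. An item is *inspected* when it is first encountered, and only then do we reveal whether it lies in $C_s$. Simultaneous scans are carried out in a fixed order. Given the inspections so far, the uninspected items lie in $C_s$ independently with probability $s$.

**Lemma 8.** *If $U$ is a closed solution for $C$ and $s\ge\epsilon/8$, then $\mathbb E|(U\cap C_s)\setminus S_s|\le\frac78\epsilon s|U|$.*

*Proof.* Consider first the draft. Let $N_j$ be the number of uninspected items of $U$ after round $j$. Suppose that $i$ holds an item that is uninspected after round $j+1$. In that round, $i$ picked at least $\sqrt s\,k_i$ items that it prefers to this one. They lie in $U$ by closedness. They were uninspected after round $j$, because an inspected item of $C_s$ is picked at once.

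Summing over such departments, $\sqrt s\,N_{j+1}$ is at most the number of items of $U\cap C_s$ that were uninspected after round $j$. This number has expectation $s\,\mathbb EN_j$. Hence $\mathbb EN_{j+1}\le\sqrt s\,\mathbb EN_j$, and the expected number of missed items is $s\,\mathbb EN_J\le se^{-L}|U|\le\frac78\epsilon s|U|$.

Now consider the padded process. Since $e^\eta-1\le\eta(1+\eta)$, a binomial variable $X$ with mean $\mu$ satisfies
$$\Pr[X>(1+\eta)\mu+L/\eta]\le e^{\mu(e^\eta-1)-\eta(1+\eta)\mu-L}\le e^{-L}.$$
Apply this to the uninspected part $U'$ of $U$, initially and after each inspection of an item of $U$. There are at most $k$ such moments with $U'\neq\emptyset$. So, with probability at least $1-ke^{-L}$, at all times
$$|U'\cap C_s|\le b|U'|+\Lambda. \tag{3}$$

Assume (3). We check the hypotheses of Lemma 7 for $F=U\cap C_s$ and $u=|U|$. Condition (i) is (3) before any inspection. Condition (iii) holds because the holder of an unfinished item of $F$ eats from $F$.

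For (ii), every inspected unfinished item of $F$ is being eaten, so there are at most $|I(t)|$ of them. The holder of an item of $U'$ has stopped at an item it prefers, so it belongs to $I(t)$. Thus $|U'|\le\sum_{i\in I(t)}k_i$, and (3) gives (ii).

By Lemma 7, at most $b|U|\epsilon/e\le\frac34\epsilon s|U|$ items of $F$ are unreached. The failure of (3) adds at most $ke^{-L}|U|=\epsilon^2|U|/64\le\frac18\epsilon s|U|$ to the expectation. ∎

*Proof of Theorem 2.* Given that $c$ arrives at time $s$, it is retained with probability $\Pr[c\in S_s]/s$. Therefore, for every closed solution $U$,
$$\mathbb E|U\setminus S|=\int_0^1\mathbb E|(U\cap C_s)\setminus S_s|\,\frac{ds}s\le\frac\epsilon8|U|+\frac78\epsilon|U|=\epsilon|U|.$$
Lemma 6 and Markov's inequality give the two guarantees.

Likewise, $\mathbb E|S|=\int_0^1\mathbb E|S_s|\,ds/s$. In the draft range we have $2\le\ln(1/s)\le L$, so $|S_s|\le 3L(\sqrt s\,k+d)/\ln(1/s)$. This range contributes at most
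$$3Lk\sqrt{s_0}+3dL\ln L=3\eta k+3dL\ln L.$$
By (2), the last range contributes at most $(1+\eta)\Phi_\epsilon+(3dL/\eta)\ln(1/s_0)$. Since $k\le\Phi_\epsilon$, replacing $\eta$ by $\eta/4$ completes the proof. ∎

## 5 Learning a Thresholds-policy

We may assume $\eta\ge1/k$ (allowing $\eta=1$), since the bound of Theorem 3 for $\eta=1/k$ implies it for smaller $\eta$. Run the padded process on the training set $A$ with
$$\epsilon=1/k,\qquad b=1+\eta,\qquad\Lambda=c_0\eta^{-1}\ln(2k/\delta),$$
where $c_0$ is a large absolute constant. Let $t_i$ be the value of the item at which department $i$ stands at the end, or $0$ if it has exhausted its list. Applying this policy requires only comparisons with $d$ stored items.

For the analysis, perturb the weights of position–item pairs infinitesimally, so that each $W'\subseteq W$ has a unique optimal matching $M(W')$. We need the following standard fact, which also underlies [5, Lemma 6]:
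$$c\in M(W')\ \text{ and }\ c\in C\subseteq W'\quad\Longrightarrow\quad c\in M(C). \tag{4}$$
Otherwise, the alternating path from $c$ in $M(W')\triangle M(C)$ uses only items of $C$. Switching both matchings along it preserves the sum of their values, contradicting uniqueness.

Let $U=M(C)$. Let $F$ be the set of training items that some department prefers to an item it holds in $U$. As in Section 4, the departments scan their rankings of all of $W$. An inspection now reveals an item's label, *training* or *real*. The policy retains exactly the inspected real items.

**Lemma 9.** *With probability at least $1-\delta$, we have $|F\cap Z|\le b|U\cap Z|+\Lambda$ for $Z=W$ and for the set $Z$ of items left uninspected after the scans at any time $t$.*

*Proof.* Scans occur only at time $0$ and when an item is finished. So there are at most $B+2$ sets $Z$ to consider. Fix $j$, and stop at the $j$-th of these moments, or at the end if there are fewer.

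Continue inspecting by a different rule. Let $W'$ be $W$ without the known training items. While $M(W')$ contains an uninspected item, inspect it, and delete it from $W'$ if it is a training item. Call this the *second stage*. When it ends, $M(W')\subseteq C\subseteq W'$, so $M(W')=U$.

By (4), every real item inspected in the second stage lies in $U\cap Z$. Every item of $F\cap Z$ is inspected in this stage, since $U$ is closed in the final $W'$. Finally, inspect all the remaining items.

Each item to inspect was chosen using only earlier labels. The resulting label sequence is therefore a uniformly random arrangement of $n$ training and $n$ real labels. The second stage is an interval of it, preceded by at most $B$ training labels.

Suppose the claimed inequality fails. Then this interval has $y\le k$ real labels and at least $m+1$ training labels, where $m=\lfloor by+\Lambda\rfloor$. So, for some $a\le B+1$, at most $y$ real labels lie between the $a$-th and the $(a+m)$-th training labels.

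The numbers of real labels in the $n+1$ gaps around the training labels are exchangeable. For fixed $a$ and $y$, this event thus has at most the probability that the first $m+y$ labels include at least $m$ training labels. By Hoeffding's inequality for sampling without replacement [8], this is at most
$$\exp\Bigl(-\frac{(m-y)^2}{2(m+y)}\Bigr)\le e^{-\eta(\Lambda-1)/6}.$$
Here we used $m-y\ge\eta y+\Lambda-1$, which implies $m+y\le3(m-y)/\eta$.

A union bound over $j,a,y$ gives $(B+2)^2(k+1)e^{-\eta(\Lambda-1)/6}$. Since $B=O(k^2\Lambda)$ and $\eta\ge1/k$, this is at most $\delta$ when $c_0$ is large enough. ∎

*Proof of Theorem 3.* Assume the event of Lemma 9. We apply Lemma 7 to $F$ with $u=k$. The case $Z=W$ gives (i), and the definition of $F$ gives (iii).

At most $|I(t)|$ inspected items of $F$ are unfinished. The holder of an uninspected item of $U$ is eating from $F$, so $|U\cap Z|\le\sum_{i\in I(t)}k_i$. This gives (ii).

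Since $bk\epsilon/e<1$, all of $F$ is finished at the end. Every department has therefore passed all the items it holds, and $U$ is retained.

It remains to count. The $j$-th real item $c$ is retained exactly when the padded process on $A\cup\{c\}$ reaches $c$, because that process agrees with the one on $A$ until a scan first encounters $c$. Given the set $A\cup\{c\}$, the item $c$ is uniform in it. Hence $c$ is retained with probability at most $B/(n+1)$, and $\mathbb E|S|\le B$. Now apply (2). ∎

## 6 Lower Bounds

### 6.1 The entropy bound is optimal

We build rankings in which any one item may turn out to be needed. Write $h_r=\sum_{j=2}^r1/j$, so that $\ln r-1\le h_r\le\ln r$.

**Lemma 10.** *Let $r\ge2$, $\ell\ge0$ and $g=r^\ell(r-1)!$. There are $g$ ordered lists over a set of $g\ell h_r$ types, and a set of live types for each scenario $y\in[r]^\ell$, such that:*

- *(a) a type has the same position in all the lists that contain it;*
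- *(b) in every scenario, the live types of each list form a prefix, and every live type is the last live type of some list, called its owner;*
- *(c) each type $\theta$ is live in a fraction $\lambda_\theta\ge r^{-\ell}$ of the scenarios, and in every scenario $\sum_{\theta\text{ live}}1/\lambda_\theta=g\ell h_r$.*

*Proof.* Index the lists by pairs $(x,\rho)$, where $x\in[r]^\ell$ and $\rho$ is a permutation of $r-1$ elements. The positions are the pairs $(p,j)\in[\ell]\times[r-1]$, in lexicographic order.

Given a list and $p$, let $\pi$ be the ordering of $[r]$ that ends in $x_p$ and arranges the other elements according to $\rho$. The map $(x_p,\rho)\mapsto\pi$ is a bijection.

Fix a position $(p,j)$. Consider the lists with a given prefix $x_{<p}$ and a given set $\Gamma=\{\pi_j,\dots,\pi_r\}$. Each element of $\Gamma$ occurs equally often as $\pi_j$ among them. Partition these lists into groups of size $|\Gamma|=r-j+1$, with distinct values of $\pi_j$ in each group. Give each group its own type at this position, and declare it live when
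$$y_{<p}=x_{<p}\quad\text{and}\quad y_p\in\Gamma.$$

There are $g/(r-j+1)$ types at this position, which gives the total count, and (a) is immediate. The condition for being live becomes stricter along each list. A live type is the last live type of the member of its group with $\pi_j=y_p$. This proves (b).

A type at $(p,j)$ is live in a fraction $r^{-p}(r-j+1)$ of the scenarios. In every scenario, this same fraction of the lists, and hence of the types at $(p,j)$, satisfy the displayed condition. This proves (c). ∎

The construction determines the constant in the problem of [3].

**Corollary 11.** *The maximum number of houses that appear in Pareto optimal matchings of $m$ agents is $(1+o(1))\,m\ln m$.*

*Proof.* The upper bound is [3, Theorem 2]. For the lower bound, regard lists as agents and types as houses, and complete the lists arbitrarily. Fix a scenario. Let the owners choose first, in increasing order of the positions of their types. By (a) and (b), each takes its own type. Serial dictatorship is Pareto optimal, so by (c) every type appears in some Pareto optimal matching.

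Choose $r$ with $h_r\ge(1-\eta)\ln r$, and the largest $\ell$ with $g\le\eta m$. Then $\lfloor m/g\rfloor$ disjoint copies give at least $(1-\eta)^2m\ln m-O_\eta(m)$ houses. ∎

*Proof of Theorem 4.* In part 1, put $\epsilon=0$. Assume $\eta<1/10$, and fix $r$ with $h_r\ge(1-\eta)\ln r$.

**Grouping the departments.** For an integer $a\ge0$, let *class $a$* consist of the departments with $a\le\ln(k/k_i)<a+1$. We use only the nonempty classes with $a\ge a_0$, where $a_0$ is large in terms of $\eta$. For such a class, set
$$Q=ke^{-(1-\eta)a},\qquad \ell=\Bigl\lfloor\frac{(1-2\eta)\min\{a,\ln(1/\epsilon)\}}{\ln r}\Bigr\rfloor,\qquad g=r^\ell(r-1)!.$$
Its quotas satisfy $1\le k_i\le e^{-\eta a}Q$. Hence $Q\ge e^{\eta a}$ and $k_i\le\eta Q$.

Greedily group the departments of the class into *blocks* of total quota in $[Q,(1+\eta)Q]$, and the blocks into *teams* of $g$ blocks. The unused quota is at most $2gQ\le2(r-1)!\,ke^{-\eta a}$.

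Each team gets its own copy of Lemma 10, with one list for each block. Write $Q_\theta$ for the value of $Q$ in the team of type $\theta$, and put $N=\sum_\theta Q_\theta$. A team contributes $gQ\ell h_r$ to $N$. Since $\sum_a ae^{-\eta a}=O_\eta(1)$, the unused quotas, the discarded classes and the rounding cost only $O_\eta(k)$. Therefore
$$(1-4\eta)\Phi_\epsilon-O_\eta(k)\le N\le\Phi\le n. \tag{5}$$

**The distributions.** An item has type $\theta$ with probability $(1-\eta)Q_\theta/n$, and with the remaining probability it has no property. An item of type $\theta$ has the properties of the departments whose block lists $\theta$. It also has a continuously distributed score in $[0,1]$, and earlier positions get higher scores.

Choose an independent uniform scenario for each team, and put $\gamma=1/(4k)$. The value of $c$, to every department that can use it, is
$$(1-\gamma)\,\mathbf 1[c\text{ is live}]+\gamma\cdot\operatorname{score}(c).$$
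By (b), the rankings follow the scores in every scenario. So the types and scores of the items, together with the algorithm's decisions, are independent of the scenarios.

**Counting the missed items.** Call a team *good* if each of its types $\theta$ occurs at most $Q_\theta$ times in $C$. Let $G$ be the set of items of good teams. Condition on a particular item having type $\theta$. By a Chernoff bound and a union bound, its team is bad with probability at most $g\ell h_r e^{-\Omega(\eta^2Q)}$. This is at most $\eta$ for $a\ge a_0$, because $Q\ge e^{\eta a}$. Hence $\mathbb E|G|\ge(1-2\eta)N$.

Let $m$ be the number of live items in $G\setminus S$. A good team can assign all its live items, by giving each type to its owner. Different teams share no items or departments. So, if $m\ge1$,
$$\mathsf{OPT}(C)-\mathsf{OPT}(S)\ge(1-\gamma)m-\gamma k\ge m/2. \tag{6}$$

By independence from the scenarios,
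$$\mathbb E|G\setminus S|=\mathbb E\sum_{c\in G\setminus S,\ c\text{ live}}\frac1{\lambda_{\theta(c)}}.$$

In part 1, the sum vanishes whenever the algorithm succeeds, by (6). It never exceeds $N$, by (c). Thus $\mathbb E|G\setminus S|\le\delta N$.

In part 2, every term is at most $1/\epsilon$, and (6) gives $\mathbb Em\le2\epsilon k$. Thus $\mathbb E|G\setminus S|\le2k$.

Now use $|S|\ge|G|-|G\setminus S|$ and (5), and replace $\eta$ by $\eta/6$. ∎

### 6.2 Training is needed for unit quotas

Theorems 2–4 give every assertion of Theorem 5 except the lower bound without training, which we now prove. Throughout, $k$ is large.

Departments are vertices and items are weighted edges. An edge can be used by its two endpoints, and both prefer lighter edges. We show that around time $s$ there are $\Omega(k\log k/\log(1/s))$ edges that the algorithm cannot distinguish from an edge it must retain.

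**Continuous time.** We give the edges independent uniform arrival times in $[0,1]$. To run an algorithm for $n$ items, place an edge with time $t$ in slot $\lceil nt\rceil$, fill the other slots with items that have no property, and stop if two edges collide. Without collisions, the order is uniform.

In the instances below, the number of edges is at most one plus a Poisson variable whose mean depends only on $k$. For large $n$, collisions therefore add at most $1/k$ to the failure probability and at most $1$ to the expected number of retained items.

**The hard instance.** Let $K=k^{1/100}$. Let $G$ be the random multigraph on $[k]$ in which the weights of the edges joining each pair form an independent Poisson process of rate $1/k$ on $[0,K]$.

A *seed* is a triple $(x,z,h)$, consisting of a vertex, a weight and an integer $h\ge0$, such that $\max\{z,2\}^{h+1}\le K$. For every seed $\sum_{j\le h}z^j\le K$, and the allowed pairs $(z,h)$ have total measure at most $K^2$.

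The *walks* of a seed are the walks from $x$ with at most $h$ edges whose weights are below $z$ and strictly decreasing. The seed *cuts* every edge that extends one of its $h$-edge walks to a decreasing walk with $h+1$ edges below $z$. For a set of seeds $\Sigma$, let $G-\Sigma$ be $G$ without the cut edges. Cuts do not depend on arrival times.

Let $\Sigma$ be an independent Poisson process of seeds, with rate $k^{-1/2}$ per unit weight for each $x$ and $h$. The hard instance is $G-\Sigma$, with any values consistent with the rankings.

**The planted instances.** Fix $s\in[K^{-1/40},1/\ln k]$ and put
$$\Delta=\Bigl\lfloor\frac{\ln K}{4\ln(1/s)}\Bigr\rfloor\ge10.$$
Fix an additional edge $e$ with endpoints $x,y$ and weight $z\le\Delta/(10s)$. Since $\max\{z,2\}\le s^{-2}$, the triple $\sigma=(x,z,\Delta)$ is a seed. The *planted instance* is $(G-(\Sigma+\sigma))+e$.

**Lemma 12.** *With probability $1-o(1)$, the walks of $\sigma$ end at distinct vertices. In that case, there are values consistent with the planted instance for which every optimal solution contains $e$.*

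*Proof.* If two walks end at the same vertex, their union contains a cycle. Then $G$ contains a path from $x$ followed by an edge back to that path, with $j\le2\Delta$ edges in total, all lighter than $z$. The expected number of such configurations is at most $\sum_{j\le2\Delta}jz^j/k\le4\Delta^2K^2/k=o(1)$.

Otherwise the walks form a tree rooted at $x$. Assign $e$ to $x$, and assign each surviving tree edge to its endpoint farther from $x$. At a vertex of depth below $\Delta$, all edges lighter than its own are tree edges. At depth $\Delta$, all such edges were cut. So this solution $U$ is closed.

Let each vertex value at $1-\gamma$ the edge it holds and all those it prefers, and value the other edges at $0$, where $\gamma=1/(4k)$. Add terms in $[0,\gamma]$ that decrease with the weight. All high-value edges lie in $U$. A solution that omits an item of $U$ thus has value at most $(1-\gamma)(|U|-1)+\gamma k<(1-\gamma)|U|$. ∎

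**Lemma 13.** *Suppose that $e$ arrives at a time $t\le s$. The histories up to time $t$ in the planted instance and in $(G+e)-\Sigma$ are within total variation distance $0.01$.*

*Proof.* Call an edge of $G$ *early* if it arrives before $t$, and *late* otherwise. Let $Y$ be the set of vertices on walks of $\sigma$ that use only early edges. Consider four events.

1. *No walk of $\sigma$ consists of $\Delta$ early edges.* The expected number of such walks is at most $(tz)^\Delta/\Delta!\le(3/10)^{10}<10^{-5}$.
2. *The walks of $\sigma$ end at distinct vertices.* This fails with probability $o(1)$, by Lemma 12.
3. *$|Y|\le K^2$.* This fails with probability at most $1/K$, since $\mathbb E|Y|\le K$.
4. *No walk of a seed of $\Sigma$ visits $Y\cup\{y\}$.* If a walk of $(x',z',h')$ visits $Y$, there is a path from $x$ to $x'$ with at most $\Delta$ edges lighter than $z$ followed by at most $h'$ edges lighter than $z'$. The expected number of such seed–path pairs is at most $k^{-1/2}K^4=o(1)$. The same bound applies to $y$.

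Let $G'$ be $G$ without the late edges that touch $Y$. We define a set of seeds $X$, taking $X=\emptyset$ if the early walks of $\sigma$ do not form a tree. Otherwise, consider an early walk with $j<\Delta$ edges. For every late edge that extends it to a walk of $\sigma$, has weight $z'$ and ends at a vertex $x'\notin Y$, put $(x',z',\Delta-j-1)$ in $X$.

Suppose the four events hold. By the first two, every $\Delta$-edge walk of $\sigma$ has a first late edge, and never returns to $Y$ after it. Its remainder is a full-length walk in $G'$ of a seed of $X$. Conversely, every such walk in $G'$ arises in this way. So $\sigma$ cuts the same early edges in $G$ as $X$ does in $G'$.

By the fourth event, $\Sigma$ cuts the same early edges in $G$, $G'$ and $G+e$, and does not cut $e$. The two histories therefore consist of $e$ together with the early edges of $G'-(\Sigma+X)$ and of $G'-\Sigma$, respectively.

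It remains to compare these two graphs. Condition on the early edges and their times, and suppose $|Y|\le K^2$. Then $G'$, $\Sigma$ and $X$ are independent. Moreover, $X$ is a Poisson process with density $\nu\le|Y|/k$ and total mass at most $|Y|K$.

The relative entropy between Poisson processes with densities $f$ and $f_0$ is
$$\int \bigl(f\ln(f/f_0)-f+f_0\bigr)\le\int\frac{(f-f_0)^2}{f_0}.$$
For $\Sigma+X$ and $\Sigma$, this is at most $k^{1/2}\int\nu^2\le K^5k^{-1/2}=o(1)$. By Pinsker's inequality, $(G',\Sigma+X)$ and $(G',\Sigma)$ are within distance $o(1)$. Adding the failure probabilities of the four events proves the lemma. ∎

*Proof of Theorem 5.* Let $p^+(e,t)$ and $p(e,t)$ be the probabilities that $e$, given arrival time $t$, is retained in the planted instance and in $(G+e)-\Sigma$, respectively. The event and the values in Lemma 12 do not depend on the arrival times. The algorithm's guarantee therefore gives
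$$\int_{s/2}^s\bigl(1-p^+(e,t)\bigr)\,dt\le o(s)+2/k=o(s).$$
By Lemma 13, $\int_{s/2}^sp(e,t)\,dt\ge s/4$, uniformly over our choices of $s$ and $e$.

The Mecke equation [11] states that a Poisson process $G$ with intensity $\mu$ satisfies $\mathbb E\sum_{e\in G}f(e,G)=\int\mathbb Ef(e,G+e)\,d\mu(e)$ for measurable $f\ge0$. Hence the expected number of edges of $G-\Sigma$ retained during $(s/2,s]$ is at least
$$\binom k2\cdot\frac1k\cdot\frac{\Delta}{10s}\cdot\frac s4=\frac{(k-1)\Delta}{80}=\Omega\Bigl(\frac{k\log k}{\log(1/s)}\Bigr).$$

Sum over $s=2^{-j}$ with $\log_2\ln k\le j\le\frac1{40}\log_2K$. The time intervals are disjoint, and $\sum_j1/j=\Omega(\log\log k)$. So some realization of $G-\Sigma$ forces $\Omega(k\log k\log\log k)$ retained items in expectation. ∎
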